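# GAUSSIAN QUADRATURE RULES AS OPTIMAL BAYESIAN RULES FOR ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian quadrature rules are known to be optimal Bayesian quadrature rules for polynomial kernels that change with the number of nodes and give zero posterior variance. We construct one kernel, inducing a prescribed space of analytic functions, for which the $n$-point Gaussian rule has the unique optimal nodes and weights for every $n$. The posterior variance is positive, and explicit for large $n$. For a Szegő measure on $[-1,1]$, the Bergman space of a symmetric Jordan domain can be renormed in this way if and only if the domain is an ellipse with foci $\pm1$.

***Index Terms*—** Bayesian quadrature, Gaussian quadrature, optimal nodes, analytic functions

## 1. INTRODUCTION

Bayesian quadrature (BQ) [1, 2] estimates an integral by conditioning a Gaussian process on values of the integrand. The covariance kernel determines the weights, and minimising the posterior variance determines the nodes. The resulting rule minimises the worst-case error in the reproducing kernel Hilbert space (RKHS) of the kernel. We ask when this procedure returns Gaussian quadrature.

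Karvonen and Särkkä [3, Theorem 4] considered $k^p(x,x')=\sum_{j<p}\varphi_j(x)\varphi_j(x')$ with orthogonal polynomials $\varphi_j$. They proved that this kernel reproduces an $n$-point classical rule of degree $m-1$ exactly when $n\le p\le m$. The variance is then zero, and for $p=2n$ the Gaussian rule is the unique optimal rule. They conjectured that orthogonality is unnecessary. Bayes–Sard cubature [4] recovers the weights with positive variance, using an improper prior that depends on $n$, but takes the nodes as given. Gaussian nodes also arise for fixed $n$ in the limit of increasingly flat kernels or expanding domains of analyticity [5, 6, 7].

For a fixed class of analytic functions, the optimality of Gaussian rules was studied by Bakhvalov [8], by Kowalski, Werschulz and Woźniakowski [9], and by Petras [10]. Petras showed for Szegő-type weights that Gaussian rules are *nearly* optimal on ellipses, and almost only there. The related problem of best rational approximation on the circle has a unique solution in large degree under a Szegő condition [11].

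Our main result, Theorem 6 in Section 3, gives *exact and unique global optimality, for all $n$ at once, in a prescribed space with an equivalent norm*. It covers the Hardy and Bergman spaces of every ellipse with foci $\pm1$, however thin. A version without a prescribed space holds for every measure with finite moments and infinite support. We also show that the orthogonality conjecture of [3] is false. Section 4 shows that the result fails for other domains and, for Gauss–Legendre rules, in Sobolev spaces. Section 5 gives examples.

The kernel is obtained from an infinite linear system and a finite-rank correction whose size comes from a compactness argument. We do not obtain it in closed form.

## 2. GAUSSIAN AND BAYESIAN QUADRATURE

Throughout, $\mu$ is a probability measure on an interval $\Omega\subset\mathbb R$, with infinite support and finite moments. We identify $\mu$ and a rule $Q=\sum_iw_i\delta_{x_i}$, where $x_i\in\Omega$ and $w_i\in\mathbb R$, with linear functionals. The real polynomials of degree at most $m$ form the space $\mathbb P_m$. Positive constants $C$ and $c$ may change from line to line.

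### 2.1. Gaussian quadrature

A rule has *degree* $m-1$ if it agrees with $\mu$ on $\mathbb P_{m-1}$ but not on $\mathbb P_m$. An $n$-point rule is *classical* if $m\ge n$. Let $\psi_n$ be the orthonormal polynomials of $\mu$ with positive leading coefficients. The Gaussian rule $G_n$ has the zeros of $\psi_n$ as nodes and has degree $2n-1$. We write $E_n=\mu-G_n$, so that $E_n(\psi_n^2)=1$.

Put $x=(z+z^{-1})/2$ with $|z|>1$. The circle $|z|=R$ is mapped to a curve $\Gamma_R$, whose interior $D_R$ is a *Bernstein ellipse*. Let $|f|_R=\max_{\Gamma_R}|f|$.

**Definition 1.** Real polynomials $P_j$ with $\deg P_j=j$ form a *Szegő sequence* if $z^{-j}P_j(x)\to g(1/z)$ uniformly on $|z|\ge R$ for every $R>1$, where $g$ is holomorphic and zero-free in the open unit disc.

The Chebyshev polynomials $T_j$ and $U_j$ are examples. We call $\mu$ a *Szegő measure* if $\Omega=[-1,1]$ and $\mu$ has a density $\mu'$ with $\int_{-1}^1(1-x^2)^{-1/2}\log\mu'(x)\,\mathrm dx>-\infty$. This includes all Jacobi weights.

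**Theorem 2** (Szegő [12, Theorem 12.1.2])**.** *The orthonormal polynomials of a Szegő measure form a Szegő sequence.*

As the zeros of $\psi_n$ lie in $(-1,1)$, it follows that $c_RR^n\le|\psi_n|\le C_RR^n$ on $\Gamma_R$ for all $n$.

### 2.2. Bayesian quadrature

Let $k$ be a covariance kernel with $\int k(x,x)^{1/2}\,\mathrm d\mu<\infty$. The error $L=\mu-Q$ is represented in the RKHS by $f_Q(x)=L(k(\cdot,x))$. Its norm is the *worst-case error* $e(Q)$, and $e(Q)^2=L(f_Q)$.

For nodes with a non-singular kernel matrix, the BQ weights are the unique minimisers of $e(Q)$, and the posterior variance is $V_{\rm BQ}=e(Q)^2$ [2, 3]. Thus $Q$ is the BQ rule if and only if $f_Q$ vanishes at its nodes. In that case $V_{\rm BQ}=\mu(f_Q)$.

**Definition 3.** A *rival* of $G_n$ is a rule $Q\ne G_n$ with at most $n$ nodes and $e(Q)\le e(G_n)$. The rule $G_n$ is *optimal* if no rival has strictly smaller error, and *uniquely optimal* if it has no rival.

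For a strictly positive-definite kernel, unique optimality implies that the Gaussian nodes are the only global minimiser of $V_{\rm BQ}$ and that the BQ weights there are the Gaussian weights.

### 2.3. Hilbert spaces of analytic functions

Let $\sigma_j>0$ satisfy $\sigma_{j+1}/\sigma_j\to r\in[0,1)$. For each $\eta>r$,
$$\sigma_{j+l}/\sigma_j\le C_\eta\eta^l\qquad(j,l\ge0).\tag{1}$$
Let $\mathcal H_\sigma$ be the Hilbert space of functions on $[-1,1]$ with orthonormal basis $(\sigma_jT_j)$ and norm $\|\cdot\|_\sigma$. For $\sigma_j=\rho^{-j}$ it is the Hardy space of $D_\rho$, up to equivalence of norms. All our spaces consist of functions that are real on the real axis.

**Lemma 4.** *Let $(P_j)$ be a Szegő sequence, $f$ a real polynomial and $R>1$.*

*(i) $(\sigma_jP_j)$ is a Riesz basis of $\mathcal H_\sigma$.*

*(ii) The coefficient of $P_j$ in $f$ has modulus at most $C_RR^{-j}|f|_R$.*

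*(iii) If $rR<1$ and $\deg f\le j$, then $\sigma_j\|f\|_\sigma\le C_RR^{-j}|f|_R$.*

*Proof.* Write $P_j=\sum_{l\le j}c_{j,l}T_{j-l}$ and $g(\zeta)=\sum_lg_l\zeta^l$. Cauchy's formula gives $|c_{j,l}|\le C_RR^l$ for every $R>1$, and $c_{j,l}\to2g_l$ as $j\to\infty$. The $l$th superdiagonal of the map $\sigma_jT_j\mapsto\sigma_jP_j$ has entries $c_{j,l}\sigma_j/\sigma_{j-l}$. They tend to $2g_lr^l$ and are bounded by $C(R\eta)^l$, where we may take $R\eta<1$.

The map is therefore a compact perturbation of $2g(r\mathbf S)$, where $\mathbf S$ is the backward shift. This last operator is invertible because $g$ has no zeros. Hence the map is Fredholm of index zero. Its closed range contains all polynomials, so it is invertible. This proves (i).

By Parseval's identity, the Chebyshev coefficients $f_i$ of $f$ satisfy $\sum_if_i^2R^{2i}\le4|f|_R^2$. Now (ii) follows from (i) with $\sigma_j=R^{-j}$. For (iii), take $\eta>r$ with $R\eta<1$ and use (1):
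$$\sigma_j\|f\|_\sigma\le\sum_{i\le j}2R^{-i}|f|_R\frac{\sigma_j}{\sigma_i}\le CR^{-j}|f|_R\sum_{l\ge0}(R\eta)^l.\qquad\square$$

## 3. GAUSSIAN RULES AS OPTIMAL BAYESIAN RULES

We use the polynomial kernels
$$k^p(x,x')=\sum_{0\le j<p}\varphi_j(x)\varphi_j(x'),\qquad\deg\varphi_j=j,\tag{2}$$
without assuming orthogonality, and allow $p=\infty$. We first observe that the restriction $p\le m$ in [3, Theorem 4] then disappears.

**Proposition 5.** *Let $Q$ be an $n$-point classical rule of degree $m-1$. Put $L=\mu-Q$ and $\omega(x)=\prod_i(x-x_i)$, and let $n\le p<\infty$. Then $Q$ is the BQ rule for (2) if and only if $\omega$ divides $\sum_{j=m}^{p-1}L(\varphi_j)\varphi_j$. For every $p>m$, the $\varphi_j$ can be chosen so that this holds with any given $V_{\rm BQ}>0$.*

*Proof.* The kernel matrix is non-singular and the stated sum is $f_Q$, which gives the criterion. The polynomial $u=x^{m-n}\omega$ has degree $m$, so $L(u)\ne0$. Take $\varphi_m=\lambda u$ with $\lambda\neq0$, and $\varphi_j=x^j-uL(x^j)/L(u)$ for $j\ne m$. Then $f_Q=\lambda^2L(u)u$ and $V_{\rm BQ}=\lambda^2L(u)^2$. □

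The main result controls the nodes and the RKHS as well.

**Theorem 6.** *Assume one of the following:*

*(S) $\mu$ is a Szegő measure and $\sigma_{j+1}/\sigma_j\to r\in[0,1)$;*

*(G) $\mu$ is arbitrary and $0<\sigma_j\le4^{-j}\sigma_{j-1}/M_j$ for $j\ge1$, where the constants $M_j\ge1$, defined in Section 3.1, depend only on $\mu$.*

*Then there is a strictly positive-definite kernel $k^\infty$ of the form (2) such that:*

*(i) $G_n$ is the uniquely optimal $n$-point Bayesian quadrature rule for every $n\ge1$;*

*(ii) its posterior variance is positive for every $n$ and equals $\sigma_{2n}^2$ for all sufficiently large $n$;*

*(iii) in case (S), the RKHS of $k^\infty$ is $\mathcal H_\sigma$ with an equivalent norm.*

In case (S), Lemma 4 shows that the orthogonal polynomial kernel $\sum_j\sigma_j^2\psi_j(x)\psi_j(x')$ induces the same space. That kernel reproduces no classical rule, by the argument of [3]: it gives $\mu(f_Q)=0$, although $e(Q)>0$. The change of norm is therefore needed.

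The proof starts from the classical observation that the error representer of an optimal rule has double zeros at its interior nodes [5, 13]. We impose this condition for large $n$, prove that it then gives a global minimum, and finally treat the remaining $n$.

### 3.1. A basis of products

Put $B_{2n}=\psi_n^2$, $B_{2n+1}=\psi_n\psi_{n+1}$ and $\beta_j=\sigma_jB_j$. For a polynomial $f=\sum_jf_j\beta_j$, let $\|f\|_0^2=\sum_jf_j^2$. Let $H_nf\in\mathbb P_{2n-1}$ be the remainder of $f$ on division by $\psi_n^2$. Thus
$$B_{2n+l}=\psi_n^2h_{n,l}+H_nB_{2n+l},\qquad\deg h_{n,l}=l,\quad h_{n,0}=1.$$
For $l\ge1$ and $1\le i\le2n$, let $\tau^n_{il}$ be the coefficient of $\beta_{2n-i}$ in $H_n\beta_{2n+l}$. Define also
$$\tau^n_{0l}=\frac{E_n(\beta_{2n+l})}{\sigma_{2n}},\qquad\varepsilon_n=\sum_{l\ge1}|\tau^n_{0l}|,\qquad\gamma_n=\max_{0\le i\le2n}\theta^{-i}\sum_{l\ge1}|\tau^n_{il}|.$$
In case (S) we fix $R>1$, $\eta>r$ and $\theta$ with $R\eta<\theta<1$. In case (G) we have $r=0$ and take $\theta=1/2$.

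To define $M_j$, let $[f]$ be the sum of the moduli of the coefficients of $f$ in the basis $(B_i)$. Let $M_j\ge1$ bound the following finitely many quantities:

- $\max_{|x|\le j}|B_j(x)|$;
- $|E_n(B_j)|$ and $[H_nB_j]$, for $2\le2n<j$;
- $[\psi_a\psi_nh_{n,j-2n}]$, for $0\le a<n\le j/2$;
- $\sup\{\sum_{a<n}[q\psi_a]:q\in\mathbb P_n,\ \mu(q^2)=1\}$, if $j=2n$.

**Lemma 7.** *In both cases:*

*(a) $\varepsilon_n$ and $\gamma_n$ are finite, $\varepsilon_n\to0$ and $\limsup\gamma_n<1$.*

*(b) $\sigma_{2n+l}\|\psi_{n-j}\psi_nh_{n,l}\|_0\le C$ for all $1\le j\le n$ and $l\ge0$.*

*(c) If $r=0$, then $\sigma_{2n}\sum_{j=1}^n\|q\psi_{n-j}\|_0\to0$ uniformly over $q\in\mathbb P_n$ with $\mu(q^2)=1$.*

*In case (S), moreover:*

*(d) $\sigma_{a+b}\|q\psi_b\|_0\le C$ for all $a,b\ge0$ and $q\in\mathbb P_a$ with $\mu(q^2)=1$.*

*(e) If $r>0$, then for fixed $a,b\in\mathbb Z$ and $l\ge1$,*
$$\sigma_{2n}\|\psi_{n+a}\psi_{n+b}-B_{2n+a+b}\|_0\to0,\qquad\sigma_{2n}\|H_nB_{2n+l}+B_{2n-l}\|_0\to0.$$

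*Proof.* In case (G), every $f\in\mathbb P_{j-1}$ satisfies $\sigma_j\|f\|_0\le4^{-j}[f]/M_j$. This gives (b) and (c). Together with $|E_n(B_j)|\le M_j$, it also gives $|\tau^n_{il}|\le4^{-2n-l}$ for all $i\ge0$, and hence (a).

In case (S), $(B_j)$ is a Szegő sequence. By Lemma 4(i), we may therefore use Lemma 4(iii) with the norm $\|\cdot\|_0$. Since $|q|_R\le CR^a$, this proves (d). By (d) and (1), the expression in (c) is at most $C\sigma_{2n}/\sigma_{2n-1}$, which proves (c). The first limit in (e) follows from Theorem 2 and Lemma 4(iii).

Fix $1<R'<R$. For $x\in\Gamma_R$, the residue theorem gives
$$\frac{H_nB_{2n+l}(x)}{\psi_n(x)^2}=\frac1{2\pi\mathrm i}\oint_{\Gamma_{R'}}\frac{B_{2n+l}(\xi)}{\psi_n(\xi)^2}\frac{\mathrm d\xi}{x-\xi}.$$
Consequently,
$$|H_nB_{2n+l}|_R\le CR^{2n+l},\qquad|h_{n,l}|_R\le CR^l,\tag{3}$$
and (b) follows. For fixed $l\ge1$ we have $B_{2n+l}/\psi_n^2\to z^l=2T_l-z^{-l}$. As a function of $x$, $z^{-l}$ is holomorphic off $[-1,1]$ and vanishes at infinity. The integral thus tends to $-z^{-l}$, and
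$$R^{-2n}|H_nB_{2n+l}+B_{2n-l}|_R\to0,\qquad|h_{n,l}-2T_l|_R\to0.\tag{4}$$
This proves the second limit in (e).

For $i\ge1$, Lemma 4(ii), (1), (3) and (4) yield
$$|\tau^n_{il}|\le C(R\eta)^{i+l},\qquad\lim_{n\to\infty}\tau^n_{il}=-r^{2l}\delta_{il}.\tag{5}$$
The same holds for $i=0$. Indeed, $E_n(B_{2n+l})=\mu(\psi_n^2h_{n,l})$ has modulus at most $CR^l$. It is the coefficient of $\psi_n$ in $\psi_nh_{n,l}-\psi_{n+l}-\psi_{n-l}$ when $n\geq l$. This polynomial is $o(R^n)$ on $\Gamma_R$ by (4), so the coefficient tends to zero by Lemma 4(ii).

Dominated convergence in (5) gives $\sum_{i,l}\theta^{-i}|\tau^n_{il}+r^{2l}\delta_{il}|\to0$. Hence $\varepsilon_n\to0$ and $\gamma_n\to r^2/\theta<1$. □

### 3.2. Comparison with a rival

Write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $\ell^2$ and $\ell^1$, and $\mathbf u_0,\mathbf u_1,\dots$ for the unit vectors. Call a symmetric infinite matrix $\boldsymbol\Sigma$ *admissible* if its columns are bounded in $\ell^1$ and $\boldsymbol\Sigma\ge c\mathbf I$. Such a matrix is bounded on $\ell^1$ and $\ell^2$. It defines the kernel
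$$k(x,x')=\sum_{i,j}\Sigma_{ij}\beta_i(x)\beta_j(x').\tag{6}$$
In both cases $\sum_j|\beta_j|$ converges locally uniformly on $\Omega$, and $\mu(|\beta_j|)\le\sigma_j$. So the kernel is well defined and $e(Q)^2=\mathbf L^{\mathsf T}\boldsymbol\Sigma\mathbf L$ for $L=\mu-Q$. Here and below, a functional written in bold denotes the vector of its values on the $\beta_j$. The kernel is strictly positive-definite because no non-zero rule annihilates all polynomials.

For $0\le i\le2n$, put
$$\mathbf t^n_i=\mathbf u_{2n-i}+\sum_{l\ge1}\tau^n_{il}\mathbf u_{2n+l}\in\ell^1.$$
Then $\mathbf E_n=\sigma_{2n}\mathbf t^n_0$. For $i\ge1$, the $j$th entry of $\mathbf t_i^n$ is the coefficient of $\beta_{2n-i}$ in $H_n\beta_j$.

Given a rival $Q$ of $G_n$, choose a polynomial that vanishes at the nodes of $Q$, normalised as
$$q=\sum_{j=0}^nv_j\psi_{n-j},\qquad\sum_jv_j^2=1,\qquad v_0\ge0.$$
Set $v_j=0$ for all other integers $j$, and define
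$$\Delta=Q-G_n,\quad d=\frac{(\boldsymbol\Delta^{\mathsf T}\boldsymbol\Sigma\boldsymbol\Delta)^{1/2}}{\sigma_{2n}},\quad\nu=\sum_{j\ge1}|v_j|,\quad y_l=\frac{\sigma_{2n+l}}{\sigma_{2n}}\Delta(\psi_n^2h_{n,l}).$$

**Lemma 8.** *Let $\boldsymbol\Sigma$ be admissible, and suppose that $\mathbf c=\boldsymbol\Sigma\mathbf t^n_0$ is orthogonal to $\mathbf t^n_1,\dots,\mathbf t^n_{2n}$. Every rival of $G_n$ satisfies $0<d\le2e(G_n)/\sigma_{2n}$ and*
$$d^2\le\frac{2\boldsymbol\Delta^{\mathsf T}\mathbf c}{\sigma_{2n}}=2\sum_{l\ge0}c_{2n+l}y_l,\tag{7}$$
$$v_j=-\Delta(q\psi_{n-j})\qquad(1\le j\le n),\tag{8}$$
$$v_0y_l=-\frac{\sigma_{2n+l}}{\sigma_{2n}}\sum_{j=1}^nv_j\Delta(\psi_{n-j}\psi_nh_{n,l}),\qquad v_0|y_l|\le\frac{C\nu\|\boldsymbol\Delta\|}{\sigma_{2n}}.\tag{9}$$

*Proof.* We have $\boldsymbol\Delta\ne0$ and $\mu-Q=E_n-\Delta$. The triangle inequality bounds $d$, and expanding $e(Q)^2\le e(G_n)^2$ gives the inequality in (7). The vector $\boldsymbol\Delta-\sum_{i=1}^{2n}\Delta(\beta_{2n-i})\mathbf t^n_i$ has entries $\Delta(\beta_j-H_n\beta_j)$. Taking its inner product with $\mathbf c$ gives the equality.

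For (8), note that $Q(q\psi_{n-j})=0$, whereas $G_n(q\psi_{n-j})=\mu(q\psi_{n-j})=v_j$. Finally, both rules annihilate $q\psi_nh_{n,l}$. Expanding $q$ gives the identity in (9), and Lemma 7(b) gives the bound. □

### 3.3. Construction of the kernel

**Lemma 9.** *There are $N$ and an admissible $\boldsymbol\Sigma\ge\mathbf I/2$ such that $\|\boldsymbol\Sigma\mathbf u_j-\mathbf u_j\|_1\to0$ and*
$$(\mathbf t^n_i)^{\mathsf T}\boldsymbol\Sigma\mathbf t^n_0=\delta_{i0}\qquad(n\ge N,\ 0\le i\le2n).\tag{10}$$

*Proof.* By Lemma 7(a), there is $\gamma<1$ with $\varepsilon_n+\gamma_n(1+\varepsilon_n)\le\gamma$ for all large $n$. Take $N$ in this range. We seek $\boldsymbol\Sigma=\mathbf I+\mathbf A$, where $\mathbf A$ is symmetric and $A_{ab}=0$ unless $\max(a,b)$ is even and at least $2N$. Put
$$\alpha_n(\mathbf A)=\sup_{\max(a,b)\ge2n}\theta^{-|a-b|}|A_{ab}|.$$
The matrices of this form with finite $\alpha_N$ are a Banach space under that norm. Equation (10) reads
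$$\begin{aligned}A_{2n-i,2n}={}&-\sum_l\tau^n_{il}\tau^n_{0l}-\sum_m\tau^n_{0m}A_{2n-i,2n+m}\\&-\sum_l\tau^n_{il}\Big(A_{2n+l,2n}+\sum_m\tau^n_{0m}A_{2n+l,2n+m}\Big),\end{aligned}$$
with sums over $l,m\ge1$. There is exactly one equation for each free entry of $\mathbf A$.

After multiplication by $\theta^{-i}$, the three terms on the right are bounded by $\gamma_n\varepsilon_n$, $\varepsilon_n\alpha_n(\mathbf A)$ and $\gamma_n(1+\varepsilon_n)\alpha_n(\mathbf A)$. The right-hand side therefore defines an affine contraction. Its fixed point satisfies
$$\alpha_n(\mathbf A)\le\sup_{m\ge n}\varepsilon_m+\gamma\alpha_n(\mathbf A)\qquad(n\ge N),$$
so $\alpha_n(\mathbf A)\le(1-\gamma)^{-1}\sup_{m\ge n}\varepsilon_m$.

Every column of $\mathbf A$ has $\ell^1$ norm at most $2\alpha_N(\mathbf A)/(1-\theta)$. For large $N$ this is at most $1/2$, and then $\|\mathbf A\|\le1/2$ by Schur's test. Columns of index at least $2n$ have $\ell^1$ norm at most $2\alpha_n(\mathbf A)/(1-\theta)$, which tends to zero. □

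For this matrix and $n\ge N$, Lemma 8 applies and $e(G_n)=\sigma_{2n}$. Moreover,
$$\|\boldsymbol\Sigma\mathbf t^n_0-\mathbf u_{2n}\|_1\to0,\qquad\|\boldsymbol\Sigma^{-1}\mathbf u_j-\mathbf u_j\|\to0.\tag{11}$$

### 3.4. Global optimality for large $n$

**Lemma 10.** *For the matrix of Lemma 9, $G_n$ has no rival when $n$ is sufficiently large.*

*Proof.* Suppose that there are rivals for infinitely many $n$. We take limits along these $n$, passing to subsequences as needed. We have $d\le2$ and $\|\boldsymbol\Delta\|\le\sqrt2\,d\sigma_{2n}$.

If $r=0$, then (8) and Lemma 7(c) give $\nu=o(d)$, and so $v_0\to1$. By (7), (9) and (11), $d^2\le C\nu d=o(d^2)$. This is impossible.

Now let $r>0$, so that we are in case (S). From (8), Lemma 7(d) and (1),
$$|v_j|\le Cd\theta^j\qquad(j\ge1).\tag{12}$$

*Step 1: limits of functionals.* Suppose that functionals $L_n$ satisfy $\mathbf L_n^{\mathsf T}\boldsymbol\Sigma\mathbf L_n\le\sigma_{2n}^2$. For each fixed $l\in\mathbb Z$, the numbers $|L_n(B_{2n+l})|\le\sqrt2\sigma_{2n}/\sigma_{2n+l}$ are bounded. By a diagonal argument we may assume that $L_n(B_{2n+l})\to s_l$ for all $l$. Lemma 7(d) and (e) give
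$$|L_n(\psi_{n+a}\psi_{n+b})|\le\frac{C\sigma_{2n}}{\sigma_{2n+a+b}},\qquad L_n(\psi_{n+a}\psi_{n+b})\to s_{a+b}.\tag{13}$$
The bound holds for all $a,b\ge-n$, and the limit for fixed $a,b$.

For a finitely supported sequence $(b_l)$, put $\mathbf b=\sum_lb_l\mathbf u_{2n+l}$. Then $(\mathbf L_n^{\mathsf T}\mathbf b)^2\le\sigma_{2n}^2\mathbf b^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf b$. By (11), the limit of this inequality is $(\sum_lb_ls_lr^l)^2\le\sum_lb_l^2$. Therefore
$$\sum_{l\in\mathbb Z}s_l^2r^{2l}\le1.\tag{14}$$

*Step 2: rivals approach the Gaussian rule.* Apply Step 1 to $L_n=\mu-Q$. By (12) we may assume that $v_j\to v_j^*$, where $\sum_j(v_j^*)^2=1$. Since $q$ vanishes at the nodes of $Q$,
$$\sum_{j=0}^nv_jL_n(\psi_{n-j}\psi_{n+i})=\mu(q\psi_{n+i})=v_{-i}.$$
By (12), (13) and dominated convergence,
$$\sum_{j\ge0}v_j^*s_{i-j}=v_{-i}^*\qquad(i\in\mathbb Z).\tag{15}$$

Let $F(\zeta)=\sum_{j\ge0}v_j^*\zeta^j$ and $S(\zeta)=\sum_{l\in\mathbb Z}s_l\zeta^l$. On the circle $|\zeta|=r$, the function $F$ is bounded, and $|S|^2$ has mean at most one by (14). By (15), the square-integrable function $SF$ has Laurent coefficients $v^*_{-i}$. Hence $\sum_j(v_j^*)^2r^{-2j}<\infty$. Thus $F$ belongs to the Hardy space $H^2$ of the disc of radius $1/r$, and
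$$S(\zeta)F(\zeta)=F(1/\zeta)\quad\text{almost everywhere on }|\zeta|=r.$$

We now take logarithmic means, a device familiar from lower bounds for quadrature errors [14]. For a non-zero $H^2$ function, the circular means of $\log|F|$ are finite and non-decreasing in the radius, up to and including the boundary [15, Chapters 1–2]. So $\log|S|^2$ has non-negative mean on $|\zeta|=r$. But $\log t\le t-1$, with equality only at $t=1$, and $|S|^2-1$ has non-positive mean. It follows that $|S|=1$ almost everywhere. Parseval's identity then gives
$$\sum_j(v_j^*)^2r^{2j}=\sum_j(v_j^*)^2r^{-2j}.$$
Hence $F=1$ and $S=1$.

In particular, $y_0=E_n(\psi_n^2)-L_n(\psi_n^2)\to1-s_0=0$. By (7) and (11), $d^2\le2y_0+o(1)$, and so $d\to0$.

*Step 3: there are no nearby rivals.* By (12), $\nu=O(d)$ and $v_0\to1$. Thus (9) gives $|y_l|\le Cd^2$ uniformly in $l$. From (7) and (11),
$$1\le2y_0/d^2+o(1).\tag{16}$$
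Apply Step 1 to $L_n=\Delta/d$, and call the limits $s'_l$. For fixed $j\ge1$, (8) and (13) give
$$v_j/d=-v_0L_n(\psi_n\psi_{n-j})+O(\nu)\to-s'_{-j}.$$
Use the identity in (9) with $l=0$. By (12), (13) and dominated convergence, $y_0/d^2\to\sum_{j\ge1}(s'_{-j})^2$. By (16), this sum is at least $1/2$.

For fixed $l\ge1$, the bound on $y_l$ and Lemma 7(e) show that
$$\Delta(B_{2n+l}+B_{2n-l})=\frac{\sigma_{2n}}{\sigma_{2n+l}}y_l+\Delta(H_nB_{2n+l}+B_{2n-l})=O(d^2)+o(d).$$
Therefore $s'_l=-s'_{-l}$. Now (14) gives the contradiction
$$1\ge\sum_{j\ge1}(r^{2j}+r^{-2j})(s'_{-j})^2\ge\frac{r^2+r^{-2}}2>1.\qquad\square$$

### 3.5. The remaining values of $n$

**Lemma 11.** *Let $\boldsymbol\Sigma$ be admissible and $n\ge1$. One can add to $\boldsymbol\Sigma$ a positive-semidefinite matrix, supported on the indices $0,\dots,2n$, so that $G_n$ has no rival.*

*Proof.* Let
$$\mathbf g=\mathbf u_{2n}-\sum_{i=1}^{2n}\big((\mathbf t^n_i)^{\mathsf T}\boldsymbol\Sigma\mathbf t^n_0\big)\mathbf u_{2n-i},\qquad\boldsymbol\Sigma_M=\boldsymbol\Sigma+\mathbf g\mathbf g^{\mathsf T}+M\mathbf P,$$
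where $M>0$ and $\mathbf P$ projects onto the indices below $2n$. Since $\mathbf g^{\mathsf T}\mathbf t_0^n=1$ and $\mathbf P\mathbf t_0^n=0$, we have $\boldsymbol\Sigma_M\mathbf t^n_0=\boldsymbol\Sigma\mathbf t^n_0+\mathbf g$. This vector lies in $\ell^1$ and is orthogonal to $\mathbf t^n_i$ for $i\ge1$. Neither it nor $e(G_n)$ depends on $M$.

Apply Lemma 8 to a rival for $\boldsymbol\Sigma_M$. With constants that may depend on $n$, but not on $M$ or the rival,
$$d\le C,\qquad\|\boldsymbol\Delta\|\le Cd,\qquad\|\mathbf P\boldsymbol\Delta\|\le CdM^{-1/2}.$$
The polynomials in (8) range over a bounded subset of $\mathbb P_{2n-1}$, so $\nu\le CdM^{-1/2}$. For large $M$ we thus have $v_0\ge1/2$. Then (7) and (9) give $d^2\le Cd^2M^{-1/2}$, which is impossible for large $M$. □

*Proof of Theorem 6.* Start from the matrix of Lemma 9. By Lemma 10, there is $N'\ge N$ such that $G_n$ has no rival for $n\ge N'$. Apply Lemma 11 successively for $n=N'-1,\dots,1$.

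The addition made at stage $n$ leaves $e(G_m)$ unchanged for $m>n$, because $\mathbf E_m$ vanishes at the indices $0,\dots,2n$. It decreases the error of no rule, and so creates no rival of $G_m$. The final matrix $\boldsymbol\Sigma$ is admissible, and its kernel (6) satisfies (i) and (ii).

Apply the Gram–Schmidt process to $\mathbf u_0,\mathbf u_1,\dots$ in the inner product $\mathbf a^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf b$. This gives an orthonormal basis $(\mathbf a_j)$. Put $\varphi_j=\mathbf a_j^{\mathsf T}\boldsymbol\beta$, where $\boldsymbol\beta=(\beta_i)_{i\geq0}$. Then $\deg\varphi_j=j$, and Parseval's identity for $\boldsymbol\Sigma\boldsymbol\beta(x)$ and $\boldsymbol\Sigma\boldsymbol\beta(x')$ turns (6) into (2).

In case (S), $(\beta_j)$ is a Riesz basis of $\mathcal H_\sigma$. Giving $\mathbf f^{\mathsf T}\boldsymbol\beta$ the squared norm $\mathbf f^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf f$ defines an equivalent norm, whose reproducing kernel is (6). This proves (iii). □

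## 4. ON OTHER FUNCTION SPACES

Let $D\supset[-1,1]$ be a bounded Jordan domain that is symmetric about the real axis. The following obstruction is a Hilbert space form of the one found by Bakhvalov [8] and Petras [10]. We include a proof, using standard rational interpolation, so that it applies to every equivalent norm.

**Proposition 12.** *Let $\mu$ be a Szegő measure. Let $\mathcal H$ be an RKHS on $[-1,1]$ whose elements extend holomorphically to $D$, and which contains all real rational functions with poles outside $\overline D$. If $G_n$ is optimal for infinitely many $n$, then $D$ is a Bernstein ellipse.*

*Proof.* By the closed graph theorem, the norm of $\mathcal H$ dominates the supremum norm on each compact subset of $D$. Let $D_\rho$ be the largest Bernstein ellipse in $D$. For any $R>\rho$, choose a non-real $\xi\in D_R\setminus\overline D$. The real and imaginary parts of $f(x)=1/(\xi-x)$ belong to $\mathcal H$. Since $f-f\psi_n^2/\psi_n(\xi)^2$ is a polynomial of degree $2n-1$ and $\operatorname{Im}f$ has constant sign,
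$$|E_n(f)|=|\psi_n(\xi)|^{-2}|\mu(\psi_n^2f)|\ge cR^{-2n}.$$
Hence $\liminf e(G_n)^{1/(2n)}\ge1/\rho$.

Suppose that $D\ne D_\rho$. The difference $g_D-g_{D_\rho}$ of the Green functions extends to a continuous, strictly positive function on $D_\rho\times D_\rho$. It is thus at least some $a>0$ on $[-1,1]^2$. Let $\xi_1,\dots,\xi_{2n}$ be the zeros of $T_{2n}$. The maximum principle gives, for $x\in[-1,1]$,
$$\exp\Big(-\sum_ig_{D_\rho}(x,\xi_i)\Big)\le\frac{|T_{2n}(x)|}{\min_{\Gamma_\rho}|T_{2n}|}\le C\rho^{-2n}.$$
Let $\phi$ map $D$ conformally onto the unit disc, with $J=\phi([-1,1])$ real. Put
$$\omega(\zeta)=\prod_i(1-\phi(\xi_i)\zeta),\qquad b(\zeta)=\omega(\zeta)^{-1}\prod_i(\zeta-\phi(\xi_i)).$$
On $J$ we have $\omega>0$ and $|b|\le C(\rho e^a)^{-2n}$. Choose $t<1$, independent of $n$, such that the circle $|\zeta|=t$ encloses $J$ and $|b|\ge e^{-an}$ on it.

For $f\in\mathcal H$, let $F=f\circ\phi^{-1}$, and let $P\in\mathbb P_{2n-1}$ interpolate $\omega F$ at the points $\phi(\xi_i)$. For $u\in J$, Hermite's formula gives
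$$\Big|F(u)-\frac{P(u)}{\omega(u)}\Big|=\Big|\frac{b(u)}{2\pi}\oint_{|\zeta|=t}\frac{F(\zeta)\,\mathrm d\zeta}{b(\zeta)(\zeta-u)}\Big|\le C\rho^{-2n}e^{-an}\|f\|_{\mathcal H}.$$
The Gaussian rule of the measure $\omega^{-1}\,\mathrm d(\mu\circ\phi^{-1})$ yields an $n$-point rule $Q$ with positive weights that is exact for all $(P/\omega)\circ\phi$. Therefore $e(Q)\le C(1+Q(1))\rho^{-2n}e^{-an}$. Applying this to the function $1$ shows that $Q(1)$ stays bounded. Hence $e(Q)<e(G_n)$ for all large $n$. □

**Corollary 13.** *Let $\mu$ be a Szegő measure. The Bergman space of square-integrable holomorphic functions on $D$ has an equivalent Hilbert norm in which every $G_n$ is uniquely optimal if and only if $D$ is a Bernstein ellipse.*

*Proof.* Necessity follows from Proposition 12. On $D_\rho$, the $U_j$ form an orthogonal basis with norms comparable to $\rho^j/\sqrt{j+1}$ [16]. By Lemma 4(i), the space is $\mathcal H_\sigma$ with $\sigma_j=\sqrt{j+1}\,\rho^{-j}$, and Theorem 6 applies. □

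Sobolev spaces, which are the spaces induced by Matérn kernels, present a different obstruction.

**Proposition 14.** *Let $\mu$ be uniform on $[-1,1]$ and let $s>1/2$. For any equivalent Hilbert norm on $H^s(-1,1)$, only finitely many $G_n$ are optimal.*

*Proof.* We use three standard facts.

- The gaps between Gauss–Legendre nodes and to the endpoints are $O(n^{-1})$. The largest node $x_1$ has weight $0<w_1=O(n^{-2})$ [12, Theorems 3.41.1 and 6.21.2].
- If $f$ vanishes on a set with sufficiently small fill distance $h$, then $\|f\|_\infty\le Ch^{s-1/2}\|f\|_{H^s}$. See [17]; for $s\le1$ this is the Hölder embedding.
- Every $n$-point rule has error at least $cn^{-s}$. To see this, divide the interval into $2n$ equal cells and put smooth bumps of height $n^{-s}$ in $n$ cells with no interior nodes.

Let $Y$ consist of the nodes other than $x_1$. By the first two facts and duality, for every $y\in[-1,1]$ there is a functional $\Lambda_y=\delta_y-\sum_{x\in Y}a_x\delta_x$ with $\|\Lambda_y\|^2\le Cn^{1-2s}$.

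If $G_n$ is optimal, its error representer $f$ vanishes at the nodes, and $\mu(f)=V:=e(G_n)^2\ge cn^{-2s}$. Choose $y$ with $f(y)\ge V$. The rule $Q=G_n+w_1(\Lambda_y-\Lambda_{x_1})$ has at most $n$ nodes, and
$$e(Q)^2\le V-2w_1V+Cw_1^2n^{1-2s}.$$
Since $nw_1\to0$, this is less than $V$ for large $n$. □

## 5. SOME EXAMPLES

Let $\mu$ be uniform on $[-1,1]$ and $k^3(x,x')=1+xx'+(xx')^2$. A one-point rule has
$$e(w\delta_x)^2=(1-w)^2+w^2x^2+(\tfrac13-wx^2)^2.$$
If $w<2/3$, the first term exceeds $1/9$. If $w\ge2/3$, then
$$e(w\delta_x)^2-\tfrac19=(1-w)^2+wx^2(w-\tfrac23)+w^2x^4\ge0,$$
with equality only for $w=1$ and $x=0$. The midpoint rule $G_1$ is therefore uniquely optimal, with variance $1/9$. Here $p=3>m=2$, so this is an explicit counterexample to the orthogonality conjecture of [3].

For the same measure, take $\sigma_j=\rho^{-j}$ with any $\rho>1$. Theorem 6 gives a centred Gaussian process whose RKHS is the Hardy space of $D_\rho$. Variance minimisation selects exactly the Gauss–Legendre nodes for every $n$. For large $n$, the posterior of the integral is $\mathcal N(G_n(f),\rho^{-4n})$. Case (G) gives the corresponding statement, with more rapidly decaying variances, for Gauss–Hermite and Gauss–Laguerre rules.

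## 6. CONCLUSIONS AND DISCUSSION

The correspondence in [3] between Gaussian rules and optimal Bayesian rules requires neither a vanishing variance nor a kernel that depends on $n$. For Szegő measures it holds in every space $\mathcal H_\sigma$ after an equivalent change of norm. Among symmetric Jordan domains of analyticity, it characterises the Bernstein ellipses. Three questions remain open:

— Does Theorem 6 extend to some sequences with $\sigma_{j+1}/\sigma_j\to1$? Our proof uses $r^2+r^{-2}>2$, and Proposition 14 does not cover these Chebyshev-weighted spaces.

— Can the threshold in Lemma 10, and with it the constants of norm equivalence, be made explicit for Jacobi weights?

— Is there an analogue for Gauss–Turán rules when derivatives are observed?

## 7. REFERENCES

[1] A. O'Hagan, "Bayes–Hermite quadrature," *Journal of Statistical Planning and Inference*, vol. 29, pp. 245–260, 1991.

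[2] M. Mahsereci and T. Karvonen, "Bayesian quadrature," 2026, arXiv:2602.16218.

[3] T. Karvonen and S. Särkkä, "Classical quadrature rules via Gaussian processes," in *27th IEEE International Workshop on Machine Learning for Signal Processing*, 2017.

[4] T. Karvonen, C. J. Oates, and S. Särkkä, "A Bayes–Sard cubature method," in *Advances in Neural Information Processing Systems*, vol. 31, 2018.

[5] F. M. Larkin, "Optimal approximation in Hilbert spaces with reproducing kernel functions," *Mathematics of Computation*, vol. 24, pp. 911–921, 1970.

[6] A. Pinkus, "Asymptotic minimum norm quadrature formulae," *Numerische Mathematik*, vol. 24, pp. 163–175, 1975.

[7] T. Karvonen and S. Särkkä, "Worst-case optimal approximation with increasingly flat Gaussian kernels," *Advances in Computational Mathematics*, vol. 46, 2020.

[8] N. S. Bakhvalov, "On the optimal speed of integrating analytic functions," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, pp. 63–75, 1967.

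[9] M. A. Kowalski, A. G. Werschulz, and H. Woźniakowski, "Is Gauss quadrature optimal for analytic functions?," *Numerische Mathematik*, vol. 47, pp. 89–98, 1985.

[10] K. Petras, "Gaussian versus optimal integration of analytic functions," *Constructive Approximation*, vol. 14, pp. 231–245, 1998.

[11] L. Baratchart, H. Stahl, and F. Wielonsky, "Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle," *Constructive Approximation*, vol. 17, pp. 103–138, 2001.

[12] G. Szegő, *Orthogonal Polynomials*, American Mathematical Society, 4th edition, 1975.

[13] T. Karvonen, M. Kanagawa, and S. Särkkä, "On the positivity and magnitudes of Bayesian quadrature weights," *Statistics and Computing*, vol. 29, pp. 1317–1333, 2019.

[14] M. Sugihara, "Optimality of the double exponential formula: functional analysis approach," *Numerische Mathematik*, vol. 75, pp. 379–395, 1997.

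[15] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

[16] P. J. Davis, *Interpolation and Approximation*, Blaisdell, 1963.

[17] F. J. Narcowich, J. D. Ward, and H. Wendland, "Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting," *Mathematics of Computation*, vol. 74, pp. 743–763, 2005.
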